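# Limits of robust stabilization of time-delay discrete switched affine systems via nominal predictive switching laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies uncertain discrete-time switched affine systems whose switching signal is delayed by $h$ steps and computed from the nominal state prediction alone. A stable nominal limit cycle is assumed, so periodic switching is robust whatever the delay. Suppose that all modes are unstable, that none has the eigenvalue 1, and that their unstable affine subspaces share a point. We prove that, under bounded additive uncertainty, the worst-case attractor of every such predictive law grows exponentially with $h$. The common point always exists for two planar modes. It exists generically under a dimension count, which is sharp for two modes with equally many unstable eigenvalues. We then solve a planar example with a parameter $L>1$ exactly. The best uncertainty margin is $L-1$ over all controllers and $(L-1)L^{-h}$ over all predictive laws. For $h=1$, the recent conditions of Portilla, Albea and Seuret certify exactly $(L-1)/\sqrt{L^2+1}$. On this example, no other Lyapunov function can improve their margin by more than a factor $\sqrt{1+L^{-2}}$, although a factor $L$ is lost to the prediction.

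## I. Introduction

In a switched affine system, the controller acts by choosing one of finitely many affine dynamics. In discrete time, the natural target is a limit cycle. It can be stabilized by time-varying laws [4] or by min-switching state feedback [3], and the latter extends to uncertain systems [3], [5].

When the switching signal is delayed, the min-switching rule can be applied to a prediction of the state. This compensates a constant delay if the model is exact [2]. As recalled in [1], the scheme was already seen in [2] to fail under uncertainty.

Recently, Portilla, Albea and Seuret [1] gave robust stabilization conditions for a unit delay and a predictor built from the nominal model. They keep the controller of an earlier paper of theirs and reduce the conservatism through a new Lyapunov function. Large delays are left as future work. It is natural to ask how much further a better analysis of this controller can go.

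For systems with a continuous input, predictors are known to become more sensitive as the delay grows. See the examples of Karafyllis and Krstic [6] and the robustness estimates in [7]. The predictor for switched systems in [8] also concerns a continuous input. The present situation differs in an essential way: periodic switching stabilizes the plant with a robustness that does not depend on the delay. Any loss is therefore caused by the control structure.

In this work, we bound that loss from below for all laws that are functions of the nominal prediction, however irregular.

- Theorem 1 shows that a common point of the unstable affine subspaces of the modes forces an exponentially large attractor. This covers every planar system with a stable cycle and two unstable modes without the eigenvalue 1.
- Theorem 2 shows that, for almost every system in an open planar class with uncertainty in all entries, preloading the delay line with the cycle does not help.
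- Theorem 3 gives the exact margins of an example for every delay, including the unit delay of [1].

All these are worst-case statements about global stabilization, which is the setting of [1]. Bounding a margin by a spurious constant solution is a classical device (cf. the examples in [6]). The new ingredient is an intersection argument that produces bad solutions for all laws at once.

**Notation:** $|x|$ is the Euclidean norm, $\|A\|$ the induced norm, $r(A)$ the spectral radius, and $\|x\|_P=\sqrt{x^\top Px}$. A matrix is hyperbolic if it has no eigenvalue of modulus 1. The letter $C$ denotes positive constants that may change from line to line but never depend on the time, the delay or the uncertainty level. We write $a\asymp b$ if $a/C\le b\le Ca$.

## II. Problem formulation

### A. Uncertain switched affine systems with input delay

For a delay $h\ge1$, consider

$$x_{k+1}=f_{\sigma_k}(x_k)+w_k,\qquad w_k=\delta A_kx_k+\delta B_k,\qquad \sigma_{k+h}=u_k, \tag{1}$$

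where $x_k\in\mathbb R^n$, $u_k\in\mathbb K=\{1,\dots,K\}$, and $f_j(x)=A_jx+B_j$ is the nominal dynamics of mode $j$. The initial condition consists of $x_0$ and the *buffer* $(\sigma_0,\dots,\sigma_{h-1})$.

As in [1], the unknown pair $[\delta A_k,\delta B_k]$ varies in a polytope. Section III uses two polytopes of size $d>0$.

- *Additive uncertainty:* $\delta A_k=0$ and the entries of $\delta B_k$ lie in $[-d,d]$. Every $w_k$ with $|w_k|\le d$ can occur.
- *Full uncertainty:* all entries of $[\delta A_k,\delta B_k]$ lie in $[-d,d]$. Every $w_k$ with $|w_k|\le d(1+|x_k|)$ can occur.

### B. Limit cycles and attractors

Let $\nu$ be a periodic sequence of modes, with indices read modulo its period. We work under the standing assumption of [1], which says that the monodromy matrix of $\nu$ is Schur stable.

**Assumption 1.** There exist vectors $\rho_i$ and matrices $P_i\succ0$ such that, for all $i$,

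$$\rho_{i+1}=f_{\nu(i)}(\rho_i),\qquad A_{\nu(i)}^\top P_{i+1}A_{\nu(i)}\prec P_i. \tag{2}$$

**Definition 1.** The *attractor radius* of a closed loop is

$$R=\sup_{\text{initial conditions}}\ \limsup_{k\to\infty}\ \sup_{\text{uncertainties}}\ \min_i|x_k-\rho_i|.$$

If a set is robustly globally exponentially stable and its states lie within distance $R'$ of $\{\rho_i\}$, then $R\le R'$. Lower bounds on $R$ therefore apply to every Lyapunov estimate of the attractor.

By (2), there is $\tau<1$ such that

$$\|f_{\nu(i)}(x)-\rho_{i+1}\|_{P_{i+1}}\le\tau\|x-\rho_i\|_{P_i}. \tag{3}$$

Since $|w_k|\le Cd(1+|x_k|)$, iterating (3) shows that the periodic law $u_k=\nu(k)$ achieves $R\le Cd$ for all $d\le d_0$. Neither $C$ nor $d_0>0$ depends on $h$.

### C. Predictive switching laws

The nominal prediction of $x_{k+h}$ is

$$\chi_k=F_k(x_k),\qquad F_k=f_{\sigma_{k+h-1}}\circ\dots\circ f_{\sigma_k}.$$

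**Definition 2.** A *predictive law* is a law $u_k=\kappa(\chi_k)$, where $\kappa:\mathbb R^n\to\mathbb K$ is any map, possibly depending on $h$ and $d$. It is a *min-switching law* if

$$\kappa(y)\in\big\{\nu(i):\ i\in\operatorname{argmin}_l\|y-\rho_l\|_{P_l}\big\}$$

for some matrices $P_i$ satisfying (2).

For $h=1$, the min-switching laws are the controllers of [1].

### D. Preliminary result on the unit delay case

We recall the conditions of [1, Theorem 2], after a Schur complement. They ask for $\gamma\in(0,1)$, $\mu>0$ and $n\times n$ matrices $Z_1\succ0$, $Z_2$, $Z_3\succ0$ such that

$$\Omega_i=\begin{bmatrix}\mu P_i-Z_1&Z_2\\ Z_2^\top&Z_3\end{bmatrix}\succ0$$

and, with $Z=Z_3+Z_2^\top Z_1^{-1}Z_2$,

$$\mu\|A_{\nu(i)}(y+z)\|_{P_{i+1}}^2+\|\delta A(y+z)+s(\delta A\rho_i+\delta B)\|_Z^2<(1-\gamma)\|(y,z)\|_{\Omega_i}^2+\gamma s^2. \tag{4}$$

Inequality (4) must hold for all $i$, all $(y,z,s)\ne0$ and all vertices $[\delta A,\delta B]$ of the polytope of mode $\nu(i)$. Under these conditions, [1] obtains a bounded attractor for the min-switching law with $h=1$.

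### E. Objectives

Under Assumption 1, we have two objectives:

- Bound from below the attractor radius of every predictive law.
- Separate the conservatism of (4) from the loss due to the controller itself.

## III. Limits of robust predictive control

### A. Properties of the predictive scheme

The first lemma gives the cost of being trapped in one mode.

**Lemma 1.** Under additive or full uncertainty, suppose that a closed-loop trajectory has $\sigma_k=j$ for all $k\ge h$. Then its initial condition already forces

$$R\ge d\,r(A_j)^h-\max_i|\rho_i|.$$

*Proof.* Fix $k\ge h$ and a unit vector $v$ with $|A_j^hv|=\|A_j^h\|\ge r(A_j)^h$. Follow the trajectory up to time $k$, apply $w_k=\pm dv$, and apply no uncertainty afterwards. The modes $\sigma_k,\dots,\sigma_{k+h}$ are chosen before $w_k$ acts, so they still equal $j$. The two values of $x_{k+h+1}$ thus differ by $2dA_j^hv$, and one of them has norm at least $d\,r(A_j)^h$. Since $k$ is arbitrarily large, the claim follows. ∎

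The next upper bound is a routine estimate, in the spirit of [7]. Let $M_m$ be the largest norm of a product of $m$ nominal matrices, with $M_0=1$.

**Lemma 2.** Fix matrices $P_i$ satisfying (2). Under additive uncertainty, the corresponding min-switching laws satisfy $R\le Cd\,(M_0+\dots+M_h)$.

*Proof.* We have

$$F_{k+1}\circ f_{\sigma_k}=f_{u_k}\circ F_k. \tag{5}$$

Hence $|\chi_{k+1}-f_{u_k}(\chi_k)|\le M_h|w_k|$. By (3), the function $V(y)=\min_i\|y-\rho_i\|_{P_i}$ satisfies $V(\chi_{k+1})\le\tau V(\chi_k)+CdM_h$. It remains to iterate this inequality and to use $|x_{k+h}-\chi_k|\le Cd\,(M_0+\dots+M_{h-1})$. ∎

Finally, the variables $Z_1$ and $Z_2$ have no effect on the feasibility of (4).

**Lemma 3.** For given $P_i\succ0$, the conditions of Section II-D are feasible if and only if there is $Q\succ0$ such that

$$\|A_{\nu(i)}(y+z)\|_{P_{i+1}}^2+\|\delta A(y+z)\|_Q^2<\|y\|_{P_i}^2+\|z\|_Q^2 \tag{6}$$

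for all $i$, all $(y,z)\neq0$ and all vertices of the polytope of mode $\nu(i)$.

*Proof.* As noted in [1], $\Omega_i\preceq\operatorname{diag}(\mu P_i,Z)$. Setting $s=0$ in (4) therefore gives (6) with $Q=Z/\mu$.

Conversely, take $Z_1=\mu\gamma I$, $Z_2=0$ and $Z_3=\mu Q$. The right side of (4) minus the left side is $\mu q(y,z,s)+\gamma s^2$, where the quadratic form $q$ does not depend on $\mu$. For small $\gamma$, we have $\Omega_i\succ0$, and $q(y,z,0)$ is positive definite by (6). By a Schur complement, $\mu q+\gamma s^2$ is then positive definite for small $\mu$. ∎

### B. Main results

If 1 is not an eigenvalue of $A_j$, then $f_j$ has a unique fixed point $p_j$. Let $E_j$ be the real invariant subspace of $A_j$ associated with its eigenvalues of modulus greater than 1. We call $p_j+E_j$ the *unstable affine subspace* of mode $j$, and we set $\lambda=\min_jr(A_j)$.

**Theorem 1.** Under Assumption 1, suppose that $\lambda>1$, that no $A_j$ has the eigenvalue 1, and that

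$$\bigcap_{j\in\mathbb K}(p_j+E_j)\neq\emptyset. \tag{7}$$

Then there are $C>0$ and $\theta\in(0,1)$, depending only on the nominal system, such that for every $h\geq1$ and every predictive law, under additive uncertainty,

$$d\ge C\theta^h\quad\Longrightarrow\quad R\ge d\lambda^h-C. \tag{8}$$

Moreover, given the other hypotheses, condition (7) holds:

(a) always, if $n=K=2$;

(b) for all $B_j$ and an open dense subset of the hyperbolic tuples $(A_1,\dots,A_K)$ with $\sum_j(n-\dim E_j)\le n$.

*Proof.* Fix a point $q$ in the intersection (7). Choose $\theta<1$ larger than the spectral radius of every $(A_j|_{E_j})^{-1}$. Given $h$ and $\kappa$, let $j=\kappa(q)$ and define

$$x^\star=p_j+(A_j|_{E_j})^{-h}(q-p_j),\qquad \delta B=(I-A_j)(x^\star-p_j).$$

Then

$$|\delta B|\le C\theta^h,\qquad f_j(x^\star)+\delta B=x^\star,\qquad f_j^h(x^\star)=q.$$

Start from $x^\star$ with the buffer $(j,\dots,j)$ and apply the constant uncertainty $\delta B$. The state stays at $x^\star$, the prediction stays at $q$, and the law selects $j$ forever. Lemma 1 gives (8).

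For (a), the claim is clear if some $E_j$ equals $\mathbb R^2$. Otherwise, $E_1$ and $E_2$ are eigenlines. If they coincided, the monodromy matrix would expand this line, contrary to Assumption 1. So the two affine lines are not parallel, and they meet.

For (b), condition (7) holds for all $p_j$ as soon as the subspaces $E_j^\perp$ are linearly independent. This property is open, since $E_j$ depends continuously on a hyperbolic matrix $A_j$. For density, replace $A_j$ by $T_jA_jT_j^{-1}$, which replaces $E_j$ by $T_jE_j$. As the codimensions sum to at most $n$, independence fails only on a proper algebraic set of tuples $(T_j)$. It therefore holds for tuples arbitrarily close to the identity. ∎

**Remark 1.** The rate in (8) cannot be improved in general. For $A_1=\operatorname{diag}(2,\frac14)$, $A_2=\operatorname{diag}(\frac14,2)$ and $\nu=\{1,2\}$, we have $\lambda=2$ and $M_m=2^m$. By Theorem 1 and Lemma 2, the best radius of a predictive law is of order $d\,2^h$ for fixed $d$ and large $h$. Min-switching attains this order, whereas periodic switching gives order $d$.

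For two modes with $m$ unstable eigenvalues each, the count in (b) reads $n\le2m$. The next result shows that this threshold is sharp.

**Proposition 1.** Let $m\geq1$ and $n\ge2m+1$. There is a nonempty open set of two-mode systems satisfying Assumption 1, with hyperbolic modes and $\dim E_1=\dim E_2=m$, with the following property. Under full uncertainty, a min-switching law achieves $R\le Cd$ for all $h\ge1$ and all $d\le d_0$, where $d_0>0$ does not depend on $h$.

*Proof.* Write $x=(a,b,c)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{n-2m}$ and fix a unit vector $g\in\mathbb R^{n-2m}$. Consider the reference modes

$$f_1^0(x)=(2a+b/2,\,0,\,g),\qquad f_2^0(x)=(0,\,2b+a/2,\,-g).$$

They satisfy (2) with $\nu=\{1,2\}$, $\rho_1=(0,0,-g)$, $\rho_2=(0,0,g)$, $P_1=\operatorname{diag}(9I,I,I)$ and $P_2=\operatorname{diag}(I,9I,I)$. Nearby systems satisfy (2) with the same $P_i$ and nearby $\rho_i$, and they have the stated spectra. Define

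$$X_1=\{|b|+|c-g|\le\tfrac18(1+|a|)\},\qquad X_2=\{|a|+|c+g|\le\tfrac18(1+|b|)\}.$$

On $X_1$ we have $1+|x|\le3(1+|a|)$ and

$$\|x-\rho_1\|_{P_1}^2-\|x-\rho_2\|_{P_2}^2=8|a|^2-8|b|^2+4g^\top c\ge2(1+|a|)^2,$$

where we used $8|a|^2+4\ge\frac83(1+|a|)^2$. Hence $\kappa=2$ on $X_1$, also after a small change of the $\rho_i$. By symmetry, $\kappa=1$ on $X_2$.

For nearby systems and small $d$, both the nominal and the true image $y$ of $x$ under mode $j$ satisfy $|y-f_j^0(x)|\le(1+|x|)/240$. Take $j=1$, the other case being symmetric, and put $N=1+|2a+b/2|$.

- If $1+|x|\le12N$, then $|y-f_1^0(x)|\le N/20$. Since $\frac1{10}\le\frac18\cdot\frac{19}{20}$, this gives $y\in X_1$.
- If $1+|x|>12N$, then $1+|y|\le2N+(1+|x|)/240\le(1+|x|)/2$.

The first case applies throughout $X_1\cup X_2$, because $N\ge(1+|a|)/4$ on $X_1$ and $N\ge(1+|b|)/4$ on $X_2$. The second case can occur at most $\log_2(1+|x_0|)$ times before the first one does.

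After this transient, $x_k\in X_1\cup X_2$. Applying the first case $h$ times gives $\chi_k\in X_{\sigma_{k+h-1}}$, so $\sigma_{k+h}\neq\sigma_{k+h-1}$. The switching signal is then periodic, and (3) gives $R\le Cd$. ∎

**Remark 2.** The numerical example of [1] has $n=3$ and $m=1$. It lies just beyond the threshold, and we make no claim about it.

The proof of Theorem 1 starts from a constant buffer. One might hope to avoid the trap by preloading the buffer with the cycle. The following result shows that this can fail as well.

**Theorem 2.** Let $n=K=2$ and $\nu=\{1,2\}$. Consider the open set of invertible pairs $(A_1,A_2)$ such that:

- each $A_j$ has one eigenvalue strictly inside and one strictly outside the unit circle;
- $A_2A_1$ has real eigenvalues of moduli $\alpha^2$ and $\beta^2$, with $0<\beta<\alpha<1$.

For almost every such pair and all $B_1,B_2$, there are $C>0$ and $\theta\in(0,1)$ with the following property. Under full uncertainty, (8) holds for every $h\geq1$ and every predictive law, even if the initial buffer is fixed to $(\dots,1,2,1,2)$.

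The open set contains, for instance, $A_1=\operatorname{diag}(2,\frac14)$, $A_2=\operatorname{diag}(\frac18,2)$.

*Proof.* The idea is to replace the point $q$ by a grid of lines. Let $\xi$ and $\zeta$ be unit eigenvectors of $A_2A_1$ for the eigenvalues of moduli $\alpha^2$ and $\beta^2$, respectively.

*Step 1: genericity.* We require, for all $k,l\ge0$ with $(k,l)\neq(0,0)$ and all $m\geq0$,

$$\det[A_1^k\xi,A_2^l\xi]\ne0,\quad \det[A_2^m\xi,A_1A_2^m\xi]\ne0,\quad\det[A_1^m\xi,A_2A_1^m\xi]\ne0. \tag{9}$$

After a rotation of coordinates, $\xi=(1,0)$ and $A_2=\Phi A_1^{-1}$ with $\Phi$ upper triangular. Each determinant in (9) is a rational function of the seven free entries of $(A_1,\Phi)$. It is not identically zero, as one sees by taking $\Phi=I$ and $A_1$ the rotation by one radian. So (9) fails only on a null set of these parameters. Restoring the rotation angle gives a smooth map between eight-dimensional spaces, which sends null sets to null sets. Thus (9) holds for almost every pair.

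*Step 2: a grid of lines.* Let $\ell=\rho_1+\zeta+\mathbb R\xi$. By (9), $\xi$ is not an eigenvector of $A_j$. Hence $\ell$ meets the stable line of $f_j$, and the lines $f_j^k(\ell)$, $k\geq0$, stay at bounded distance from the origin. Their directions converge to $E_j$.

We have $E_1\ne E_2$, as in Theorem 1(a). By (9), $A_2^l\xi\notin E_1$ and $A_1^k\xi\notin E_2$. Compactness now bounds the angle between $f_1^k(\ell)$ and $f_2^l(\ell)$ away from zero over all $(k,l)\neq(0,0)$. For $k=l=0$ the two lines coincide. Consequently, there is a ball $\mathcal B$, independent of $h$ and $\kappa$, such that

$$f_1^k(\ell)\cap f_2^l(\ell)\cap\mathcal B\ne\emptyset\qquad\text{for all }k,l\ge0.$$

It is therefore impossible that $\kappa\equiv2$ on some $f_1^k(\ell)\cap\mathcal B$ and also $\kappa\equiv1$ on some $f_2^l(\ell)\cap\mathcal B$. So there exist one mode $j$ and points

$$y_k\in f_j^k(\ell)\cap\mathcal B\quad\text{with}\quad\kappa(y_k)=j\qquad\text{for all }k\ge0.$$

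*Step 3: the trajectory.* Continue the prescribed buffer by $\sigma_k=j$ for $k\ge h$, and set

$$x_k=F_k^{-1}(y_k),\qquad w_k=x_{k+1}-f_{\sigma_k}(x_k).$$

This is a closed-loop trajectory provided that the $w_k$ are admissible.

Transport $\ell$ and $\xi$ forward and backward along the nominal dynamics:

$$\ell_h=\ell,\quad \xi_h=\xi,\qquad \ell_{k+1}=f_{\sigma_k}(\ell_k),\quad\xi_{k+1}=A_{\sigma_k}\xi_k\qquad(k\ge0).$$

Then $x_k\in\ell_k$, so $w_k=t_k\xi_{k+1}$ for some scalar $t_k$. By (5), $t_k\xi_{k+h+1}=y_{k+1}-f_j(y_k)$, which is bounded. Hence

$$|w_k|\le C\,|\xi_k|/|\xi_{k+h}|.$$

We have $|\xi_k|\asymp\alpha^{k-h}$ for $k\le h$, and $|\xi_k|\asymp r(A_j)^{k-h}$ for $k\ge h$. For $k\ge h$, this gives $|w_k|\le C\lambda^{-h}$.

For $k=h-2m\geq0$, we have $\ell_k=\rho_1\pm\beta^{-2m}\zeta+\mathbb R\xi$. Its distance to $\rho_1$ is $\asymp\beta^{k-h}$. For odd $h-k>0$, applying $f_2^{-1}$ gives the same estimate for the distance to $\rho_2$. Thus $1+|x_k|\ge\beta^{k-h}/C$ for $k\le h$, and

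$$\frac{|w_k|}{1+|x_k|}\le C\Big(\frac\beta\alpha\Big)^{h-k}\lambda^{-k}\le C\theta^h,\qquad\theta=\max\Big\{\frac\beta\alpha,\frac1\lambda\Big\}.$$

All $w_k$ are therefore admissible when $d\ge C\theta^h$, and Lemma 1 concludes the proof. ∎

**Remark 3.** The initial state in this proof is exponentially large in $h$. Theorem 2 limits global guarantees and does not exclude local ones for a preloaded buffer.

For min-switching laws, the attractor can disappear altogether on an open set of systems.

**Proposition 2.** Let $n=K=2$, and let Assumption 1 hold with $\nu=\{1,2\}$. Suppose that $r(A_2)>1$ and that $A_1$ has real eigenvalues $1<\lambda'<\lambda''$. There is a constant $C$, independent of the $P_i$, with the following property. Under full uncertainty with $d\ge C(\lambda'/\lambda'')^h$, every min-switching law has an exponentially diverging trajectory for some constant uncertainty.

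*Proof.* Assumption 1 gives $|\det A_2|<1$, so the unstable eigenvalue of $A_2$ is real. Let $v$ be a corresponding eigenvector. By (2),

$$\|v\|_{P_1}<\|A_2v\|_{P_1}<\|v\|_{P_2}.$$

Hence $\kappa(p_1+tv)=1$ for all large $t$.

Split $v=v'+v''$ along the eigenlines of $A_1$ for $\lambda'$ and $\lambda''$. We have $v'\ne0$, since otherwise $A_2A_1$ would expand the line $\mathbb Rv$. Set

$$z=v'+(\lambda'/\lambda'')^hv'',\qquad\delta A=(\lambda'I-A_1)zz^\top/|z|^2,\qquad\delta B=-\delta A\,p_1.$$

This uncertainty has size at most $C(\lambda'/\lambda'')^h$. With the buffer $(1,\dots,1)$, the sequence $x_k=p_1+t(\lambda')^kz$ follows the true mode 1 and has predictions $\chi_k=p_1+t(\lambda')^{k+h}v$. For large $t$, it is therefore a closed-loop trajectory. ∎

## IV. Illustrative example

Fix $L>1$. Write $x=(a,b)$, $v=(1,1)$ and $\varphi(x)=(La-b)/(L-1)$. Consider the two modes

$$\text{mode 1: }\ x^+=(a,\ Lb+\delta_ka),\qquad\text{mode 2: }\ x^+=(\varphi(x)+1)\,v, \tag{10}$$

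with a single time-varying parameter $|\delta_k|\le d$, whose nominal value is 0.

Since $\varphi(1,L)=0$, the matrix $A_2A_1$ is nilpotent. Assumption 1 thus holds with $\nu=\{1,2\}$, $\rho_1=(1,1)$ and $\rho_2=(1,L)$. Both modes have the eigenvalue 1, which is what makes exact formulas possible. Multiplying $A_1$ and $A_2$ by any number greater than 1 gives a system covered by Proposition 2.

The *margin* of a class of controllers is the supremum of the $d$ for which some member of the class achieves $R<\infty$.

**Theorem 3.** For system (10) and every $h\ge1$, the following statements hold.

(a) The margin of all causal controllers is $L-1$. Periodic switching has this margin.

(b) The margin of all predictive laws is $(L-1)L^{-h}$. The class of min-switching laws has this margin.

(c) For $h=1$, the conditions of [1, Theorem 2] are feasible for some $P_1,P_2$ satisfying (2) if and only if $d<(L-1)/\sqrt{L^2+1}$.

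*Proof of (a).* One step of mode 1 followed by $m\ge1$ steps of mode 2 maps $tv$ to $t'v$, where

$$t'=m-\frac{\delta_k}{L-1}\,t. \tag{11}$$

Periodic switching therefore gives $R<\infty$ for $d<L-1$. For $\delta_k\equiv-(L-1)$, mode 1 fixes every point $tv$, and mode 2 maps it to $(t+1)v$. No controller can then decrease $t$, so $R=\infty$.

*Proof of (b), upper bound.* Let $d\ge(L-1)L^{-h}$, and let $\kappa$ be any map.

Suppose first that $\kappa(tv)=2$ for all large $t$. With the buffer $(2,\dots,2)$, the diverging sequence $x_k=(t+k)v$ is then a trajectory for large $t$.

Otherwise, $\kappa(tv)=1$ for arbitrarily large $t$. Take the buffer $(1,\dots,1)$ and $\delta_k\equiv-(L-1)L^{-h}$. The point $(t,L^{-h}t)$ is fixed by mode 1 and has prediction $tv$, so it is a closed-loop equilibrium. In both cases $R=\infty$.

*Proof of (b), lower bound.* Let $d<(L-1)L^{-h}$, and choose $\eta>0$ with $d<L^{-h}\big(L-1-\eta(L+1)\big)$. In particular, $\eta<L-1$. Define

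$$\|x\|_{P_1}^2=a^2+M(b-a)^2,\qquad\|x\|_{P_2}^2=2\varphi(x)^2+a^2/2.$$

Since $\varphi(A_1x)=L(a-b)/(L-1)$ and $\|A_2x\|_{P_1}^2=\varphi(x)^2$, condition (2) holds for $M>2L^2/(L-1)^2$. The min-switching law compares

$$\tfrac12(a-1)^2+M(b-a)^2\qquad\text{with}\qquad 2\Big(a-\frac{b-a}{L-1}\Big)^2,$$

and selects mode 1 when the first quantity is smaller. For large $M$ and any tie-breaking rule, we obtain

$$\kappa(a,b)=1\ \Rightarrow\ a\ne0\text{ and }|b/a-1|\le\eta, \tag{12}$$

$$\kappa(tv)=2\ \Rightarrow\ -1\le t\le\tfrac13. \tag{13}$$

Three properties of the switching signal follow.

1. *Mode 1 never occurs $h+2$ times in a row.* If $\sigma_k=\dots=\sigma_{k+h+1}=1$, then (12) applies to $\chi_k=(a,L^hb_k)$ and to $\chi_{k+1}=(a,L^hb_{k+1})$. From $b_{k+1}=Lb_k+\delta_ka$ we get $|\delta_k|\ge L^{-h}(L-1-\eta(L+1))>d$, a contradiction.

2. *Mode 2 never occurs $h+4$ times in a row.* If $\sigma_k=\dots=\sigma_{k+h+3}=2$, then $\chi_{k+1},\chi_{k+2},\chi_{k+3}$ have the form $tv,(t+1)v,(t+2)v$, because mode 2 has no uncertainty. The law selects mode 2 at all three, which contradicts (13).

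3. *If $k\ge h$, $\sigma_{k-1}=2$ and $\sigma_k=1$, then $\sigma_{k+1}=2$.* Indeed, $\chi_{k+1-h}$ is the image under $f_1$ of a point in the range of $f_2$. It has the form $(t,Lt)$, where (12) excludes mode 1.

After a time bounded in terms of $h$, the signal thus consists of blocks made of one step of mode 1 and $m$ steps of mode 2, with $1\le m\le h+3$. By (11), each block gives

$$|t'|\le\frac d{L-1}|t|+h+3.$$

Since $d<L-1$, it follows that $R<\infty$.

*Proof of (c), necessity.* By Lemma 3, we may assume (6). Let $e=(0,1)$, scale $P_1,P_2,Q$ so that $\|e\|_Q=1$, and put $p=\|v\|_{P_1}^2$. For $i=1$, the choices $(y,z)=(v,0)$ and $(y,z)=(0,e)$ give

$$d^2<p,\qquad L^2\|e\|_{P_2}^2<1.$$

For $i=2$, the choice $(y,z)=(L^2e,e)$ gives

$$p\,\frac{(L^2+1)^2}{(L-1)^2}<L^4\|e\|_{P_2}^2+1<L^2+1.$$

Hence $d^2<(L-1)^2/(L^2+1)$.

*Proof of (c), sufficiency.* If $d^2<(L-1)^2/(L^2+1)$, there are $p,\omega,\varepsilon>0$ with

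$$d^2+\varepsilon<p,\qquad\omega<\frac{(L-1)^2}{L^2},\qquad p\Big(\frac1\omega+\frac1{(L-1)^2}\Big)<1. \tag{14}$$

Define

$$\|x\|_{P_1}^2=pa^2+M(b-a)^2,\quad\|x\|_{P_2}^2=\omega\varphi(x)^2+\varepsilon a^2,\quad\|x\|_Q^2=Ma^2+b^2.$$

The left side of (6) does not depend on $M$. By Finsler's lemma, (6) holds for large $M$ if it holds on the subspace where the terms multiplied by $M$ vanish.

For $i=1$, this subspace is $y=tv$, $z=se$, and (6) reads

$$\frac{\omega L^2}{(L-1)^2}s^2+(\varepsilon+d^2)t^2<pt^2+s^2.$$

This follows from the first two inequalities in (14).

For $i=2$, the subspace is $z=se$ with $y=(a,b)$ free, and (6) reads

$$p\Big(\varphi(y)-\frac s{L-1}\Big)^2<\omega\varphi(y)^2+s^2+\varepsilon a^2.$$

This follows from the Cauchy–Schwarz inequality and the last inequality in (14), since $(\varphi(y),a)$ determines $y$.

Finally, (6) with $z=0$ implies the matrix inequality in (2), and Lemma 3 concludes the proof. ∎

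**Table I.** Margins of system (10).

| | All controllers, any $h$ | Conditions of [1], $h=1$ | Predictive laws, $h=1$ | Predictive laws, $h=3$ |
|---|---|---|---|---|
| $L=2$ | 1 | 0.447… | 0.5 | 0.125 |
| $L=10$ | 9 | 0.895… | 0.9 | 0.009 |

Consider $L=10$ and a unit delay. Once the $P_i$ are well chosen, no change of Lyapunov function or of the map $\kappa$ can improve the margin certified in [1] by more than 0.5%. Periodic switching tolerates ten times more uncertainty.

## V. Conclusions

This paper gave limits on switching laws that depend only on the nominal prediction. On an explicit family, the unit delay conditions of [1] are asymptotically optimal within this class as $L\to\infty$, while each step of delay divides the margin of the class by exactly $L$. Under the hypotheses of Theorem 1, any global extension of [1] to large delays that keeps this control structure must accept an exponentially large attractor. Delay-independent robustness then requires the controller to use more than the prediction, such as the phase of the cycle. A complete description of the systems beyond the dimension threshold that admit a delay-independent predictive law remains open.
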